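\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{\mathcal S}
\newcommand{\B}{\mathcal B}
\newcommand{\av}{\operatorname{av}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Two-Step Inertia Fast-Forwards the Proximal Point Algorithm on Every Monotone Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine what constant inertia does to the proximal point algorithm on each individual problem. Under a positivity condition on its coefficients, which is also necessary, a multi-step inertial sequence follows an ordinary proximal point sequence forever, with an explicit proximal parameter and an explicit change of clock. The error is at most a constant times the first step, and the constant is the same for all maximal monotone operators in Hilbert spaces. In particular, $n$ iterations of a fixed two-step inertial method reproduce $3n/2$ proximal point iterations, and convergence rates are inherited at this speed. One-step inertia gives no speed above $1$, two-step inertia reaches exactly $1+1/\sqrt3$, and longer memory approaches $2$. No deterministic algorithm reaches speed $2$, and none that saves a fixed fraction of the resolvent evaluations has an error of smaller order.
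\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A:H\to2^H$ be a maximal monotone operator on a real Hilbert space, with set of zeros $\Sol=A^{-1}(0)$ and resolvent $J_\lambda=(I+\lambda A)^{-1}$. The proximal point algorithm (PPA) looks for a point of $\Sol$ by iterating $J_\lambda$ \cite{Rock}. It contains the method of multipliers, Douglas--Rachford splitting and the alternating direction method of multipliers (ADMM) \cite{RockALM,EB}. In splitting methods the resolvent of the underlying operator is available for one value of $\lambda$ only. It is therefore natural to keep $J_\lambda$ and move the point at which it is evaluated. The two-step inertial PPA does this as follows:
\begin{equation}\label{two}
x_{n+1}=J_\lambda\big(x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2})\big).
\end{equation}
We ask whether some choice of $(\theta,\delta)$ speeds up the PPA whatever the operator is.

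\medskip\noindent
\textbf{Related works.}
Weak convergence of \eqref{two} was proved by Alvarez and Attouch \cite{AA} for $\delta=0$ and $0\le\theta<1/3$, and by Iyiola and Shehu \cite{IS} for
\begin{equation}\label{ISregion}
0\le\theta<\tfrac13,\qquad \tfrac{3\theta-1}{3+4\theta}<\delta\le0 .
\end{equation}
The latter paper is our starting point. Its $O(1/n)$ bound on the smallest squared residual has the same order as the tight bound for the PPA \cite{BL,GY}, and its evidence for acceleration is numerical.

Acceleration in the worst case is well understood. The method of Kim \cite{Kim}, or equivalently Halpern's iteration \cite{Lieder}, has squared residual $O(1/n^2)$, and this is optimal \cite{PR}; see \cite{BN,JSY} for later developments. Such bounds do not compare two methods on a given problem. For $A=I$ and $\lambda=1$, the optimal Halpern iterates are $x_0/(n+1)$, while those of the PPA are $2^{-n}x_0$.

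The comparisons of trajectories that we know of deteriorate with time or need more structure. Kobayashi's inequality \cite{Kob} compares proximal sequences with different parameters, with an error of order $\sqrt n$. For subdifferentials, the PPA follows the gradient flow uniformly in time \cite{Rulla,NSV}. Nevanlinna \cite{Nev} proved that stable multistep schemes converge to the flow of $A$ as the step size tends to zero, on bounded intervals, and on the half-line if the solution converges strongly. Closest in spirit are two results which identify momentum with a change of step size. Kovachki and Stuart \cite{KS} treat smooth gradient systems on bounded time intervals. Yuan, Ying and Sayed \cite{YYS} treat all times, for smooth strongly convex stochastic problems and small steps.

\medskip\noindent
\textbf{Why two steps are needed.}
The following test problem is discussed in \cite{PL,IS}.

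\begin{exm}\label{lines}
For two lines through the origin of $\R^2=\mathbb C$ at angle $\varphi$, the Douglas--Rachford operator is multiplication by $e^{\pm i\varphi}\cos\varphi$. Its orbits are logarithmic spirals.
\end{exm}

\noindent
Poon and Liang \cite{PL} show that one-step inertia helps along straight trajectories and fails along these spirals, where a second inertial term can help. Their analysis rests on local linearization. We prove that suitable parameters $\theta>0>\delta$ give the same gain along every trajectory, with no linearization or smoothness.

\medskip\noindent
\textbf{Our contribution.}
The simplest case of our results is the following. Take $\theta=5/9$, $\delta=-2/9$ and $x_{-2}=x_{-1}=x_0$ in \eqref{two}. There is an absolute constant $C$ such that, for all $H$, $A$, $\lambda$ and $x_0$,
\begin{equation}\label{headline}
\sup_{n\ge0}\big\|x_n-J_\lambda^{\lceil 3n/2\rceil}x_0\big\|\le C\,\|x_0-J_\lambda x_0\| .
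\end{equation}
One third of the resolvent evaluations is omitted, and the errors never accumulate. The operator need not even have a zero. More generally, we prove the following.
\begin{itemize}
\item Up to an error as in \eqref{headline}, a multi-step inertial PPA is an ordinary PPA with a parameter $\Lambda$, run at a speed $\tau$. We find $\Lambda$, $\tau$ and the exact set of coefficients for which this holds (Theorem~\ref{main}).
\item With $\Lambda=\lambda$, the best speed is $1$ for one-step inertia, $1+1/\sqrt3$ for two-step inertia, and $2-\Theta(1/k)$ for $k$-step inertia (Theorem~\ref{speeds}).
\item Sublinear and slow linear rates of the PPA on a given operator pass to the inertial method, with $n$ replaced asymptotically by $\tau n$ (Theorem~\ref{rates}).
\item The speed limit $2$ and the order of the error are optimal among all deterministic algorithms (Theorem~\ref{lower}).
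\end{itemize}
These are statements about each operator. They do not improve the worst-case order of \cite{Kim}, which is already optimal.

\medskip\noindent
\textbf{Outline.}
Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:main} contains the method and the main theorems. Splitting methods are treated in Section~\ref{sec:appl}. Section~\ref{sec:num} evaluates our formulas on examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $\av f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ and $\widehat F(\omega)=\int_\R e^{-i\omega t}F(t)\,dt$. Fourier series and transforms of $H$-valued objects take values in the complexification of $H$.

\begin{dfn}
A map $T:H\to H$ is $\alpha$-averaged, $0<\alpha<1$, if $T=(1-\alpha)I+\alpha R$ with $R$ nonexpansive. It is firmly nonexpansive if it is $\frac12$-averaged.
\end{dfn}

\begin{lem}[\cite{BC,BL,Rock}]\label{known}
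The resolvents of maximal monotone operators are exactly the firmly nonexpansive maps $H\to H$. The steps $\|J_\lambda^{m+1}x-J_\lambda^mx\|$ are nonincreasing in $m$. If $\Sol\neq\emptyset$, they are at most $\dist(x,\Sol)/\sqrt{m+1}$, and $J_\lambda^mx$ converges weakly to a point of the closed convex set $\Sol$.
\end{lem}

\begin{lem}\label{change}
For $\Lambda>0$ and $x\in H$, we have $\|x-J_\Lambda x\|\le(1+|1-\Lambda|)\|x-J_1x\|$.
\end{lem}

\begin{proof}
Let $u=J_1x$. Then $u=J_\Lambda(u+\Lambda(x-u))$, so $\|J_\Lambda x-u\|\le|1-\Lambda|\,\|x-u\|$.
\end{proof}

\begin{lem}\label{kernel}
Given $K,\omega_0>0$, there is an even probability density $\rho$ on $\R$ with finite second moment such that $\widehat\rho(\omega)=0$ for $|\omega|>\omega_0$ and $\widehat\rho(\omega)^2(1+K\omega^2)\le1$ for all $\omega$.
\end{lem}

\begin{proof}
The Jackson kernel $\rho_0(t)=\frac3{2\pi}(\sin t/t)^4$ is an even probability density with finite positive variance, and $\widehat\rho_0$ vanishes outside $[-4,4]$. Since $\widehat\rho_0''(0)<0$ and $|\widehat\rho_0(\omega)|<1$ for $\omega\ne0$, there is $\varepsilon>0$ with $\widehat\rho_0(\omega)^2\le1-\varepsilon\omega^2$ on $[-4,4]$. Take $\rho(t)=\rho_0(t/L)/L$ with $L\ge4/\omega_0$ and $\varepsilon L^2\ge K$.
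\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Motivations from Dynamical Systems}
The formal calculation in this subsection is not used in the proofs. Regard \eqref{two} as a multistep scheme for $\dot x+Ax\ni0$, as in \cite{Scieur,KS}, and put $x_n=x(nh)$. Taylor expansion gives the modified equation
\[
\frac h\lambda(1-\theta-\delta)\,\dot x-\frac{h^2}{2\lambda}(1-3\theta-5\delta)\,\ddot x+\dots+Ax\ni0 .
\]
The PPA with parameter and time step $\Lambda$ gives
\[
\dot x-\frac\Lambda2\,\ddot x+\dots+Ax\ni0 .
\]
We can choose $h$ and $\Lambda$ so that the first two terms agree. The second term matters because it is the only source of damping on a rotation.

A rotation of small frequency $\omega$ and unit initial velocity has radius $1/\omega$. The unmatched third-order terms produce a phase difference of order $t\omega^3$ at time $t$. The distance between the two solutions is thus of order $t\omega^2e^{-\Lambda t\omega^2/2}$, which is bounded uniformly in $t$ and $\omega$. Our task is to prove such a bound for operators that are nonlinear and set-valued.

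\subsection{Proposed Method}
Fix real numbers $\theta_1,\theta_2,\dots$ with $\limsup_j|\theta_j|^{1/j}<1$. We speak of \emph{$k$-step inertia} if $\theta_j=0$ for $j>k$. Method \eqref{two} has $k=2$ and $(\theta_1,\theta_2)=(\theta,\delta)$. Infinite sequences are allowed because they encode relaxation and correction terms; see \eqref{corr} below.

\begin{algorithm}[H]
\caption{Multi-Step Inertial PPA}\label{alg}
\begin{algorithmic}[1]
\State Take $\lambda>0$ and $x_0\in H$. Put $x_n=y_n=x_0$ for all $n\le0$.
\State For $n=1,2,\dots$, compute
\[
x_n=J_\lambda y_{n-1},\qquad y_n=x_n+\sum_{j\ge1}\theta_j\,(x_{n+1-j}-x_{n-j}).
\]
\end{algorithmic}
\end{algorithm}

\begin{dfn}
Let $\Lambda,\tau>0$. Algorithm~\ref{alg} \emph{tracks $J_\Lambda$ at speed $\tau$} if there is a constant $C$ such that, for every $H$, every maximal monotone $A$ and every $x_0\in H$,
\begin{equation}\label{track}
\big\|x_n-J_\Lambda^{\lceil\tau n\rceil}x_0\big\|\le C\,\|x_0-J_\lambda x_0\|\qquad\text{for all }n\ge0 .
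\end{equation}
\end{dfn}

The following functions are holomorphic near the closed unit disc:
\[
q(w)=1-\sum_{j\ge1}\theta_jw^j,\qquad a(w)=(1-w)q(w)=\sum_{j\ge0}a_jw^j .
\]
Write $(a*e)_n=\sum_{j\ge0}a_je_{n-j}$ and $v_n=x_n-x_{n-1}$. Then
\begin{equation}\label{incl}
(a*x)_n=(q*v)_n=x_n-y_{n-1}\in-\lambda Ax_n\qquad(n\ge1).
\end{equation}
Define also
\begin{gather*}
\sigma_1=1-\sum_{j\ge1}\theta_j,\qquad \sigma_2=1-\sum_{j\ge1}(2j+1)\theta_j,\\
p(\omega)=1-\sum_{j\ge1}\theta_j\,(1+2\cos\omega+\dots+2\cos j\omega).
\end{gather*}
Direct calculation gives
\begin{gather}
\re a(e^{i\omega})=(1-\cos\omega)\,p(\omega),\quad p(0)=\sigma_2,\quad \av p=\sigma_1,\quad \av[(1-\cos\omega)p]=1,\label{pid}\\
a(e^{-\zeta})=\sigma_1\zeta-\tfrac12\sigma_2\zeta^2+O(\zeta^3)\qquad(\zeta\to0).\label{taylor}
\end{gather}
Our condition on the coefficients is
\begin{equation}\label{P}
p(\omega)\ge0\ \text{ for all }\omega,\qquad p(0)>0. \tag{P}
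\end{equation}
By \eqref{pid}, $p\ge0$ implies $\sigma_1>1/2$.

\begin{rem}
The inequality $p\ge0$ is the classical A-stability condition for the scheme \eqref{incl}; see \cite{Dahl}. Condition \eqref{P} holds on the whole region \eqref{ISregion}. Indeed, $1+2\cos\omega+2\cos2\omega\ge-5/4$, so there $p\ge1-3\theta-\frac54|\delta|>0$. The parameters in \eqref{headline} lie outside that region.
\end{rem}

\subsection{Convergence Analysis}
From now on, $C$ denotes constants that depend only on $(\theta_j)$. The first lemma is a form of the classical energy estimate for A-stable schemes \cite{Dahl,NO}. We include its proof.

\begin{lem}\label{energy}
Assume $p\ge0$. Let $e_n\in H$ vanish for $n\le0$ and satisfy
\[
\langle(a*e)_n,e_n\rangle\le\varepsilon_n\|e_n\|\qquad(n\ge1),
\]
where $\varepsilon_n\ge0$ and $\varepsilon=\sum\varepsilon_n<\infty$. Then $\sup_n\|e_n\|\le C\varepsilon$. If $p>0$ everywhere, then also $\sum_n\|e_n-e_{n-1}\|^2\le C\varepsilon^2$.
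\end{lem}

\begin{proof}
Fix $N$ and let $F(w)=(1-w)\sum_{n=1}^Ne_nw^n$. By Parseval's identity and \eqref{pid},
\begin{equation}\label{pars}
\tfrac12\av\big[p(\omega)\|F(e^{i\omega})\|^2\big]=\sum_{n=1}^N\langle(a*e)_n,e_n\rangle\le\varepsilon\max_{n\le N}\|e_n\| .
\end{equation}
The function $p$ is real analytic and not identically zero, so $\eta=\exp(\av\log p)>0$. If $e_N\ne0$, the scalar polynomial $f=\langle F,e_N\rangle/\|e_N\|$ has leading coefficient $-\|e_N\|$. Jensen's formula gives $\av\log|f(e^{i\omega})|\ge\log\|e_N\|$. By Jensen's inequality, the left side of \eqref{pars} is therefore at least $\frac\eta2\|e_N\|^2$. As this holds for every $N$, we obtain $\sup\|e_n\|\le2\varepsilon/\eta$.

The left side of \eqref{pars} is also at least $\frac12(\min p)\sum_{n=1}^N\|e_n-e_{n-1}\|^2$, which gives the second claim.
\end{proof}

The proof of the main theorem uses doubling of the time variable, a device due to Kru\v zkov \cite{Kru} and used by B\'enilan \cite{Ben} for semigroups and by Kuznetsov \cite{Kuz} for error bounds. Usually it leaves a consistency error that grows with time. We choose the kernel so that the dissipation of the two schemes absorbs that error completely.

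\begin{thm}\label{main}
Algorithm~\ref{alg} tracks $J_\Lambda$ at speed $\tau$ if and only if \eqref{P} holds and
\begin{equation}\label{dict}
\Lambda=\lambda\,\frac{\sigma_2}{\sigma_1^2},\qquad \tau=\frac{\sigma_1}{\sigma_2}.
\end{equation}
In that case the constant in \eqref{track} depends only on $(\theta_j)$.
\end{thm}

\begin{proof}
Replacing $A$ by $\lambda A$ and $\Lambda$ by $\Lambda/\lambda$, we may take $\lambda=1$. Assume first \eqref{P} and \eqref{dict}. After a translation, $x_0=0$. Put $r=\|x_0-J_1x_0\|$ and $h=\tau\Lambda=1/\sigma_1$.

\smallskip\noindent
\emph{Step 1: a common time axis.}
By \eqref{incl} and monotonicity, $\langle(a*v)_n,v_n\rangle\le0$ for $n\ge2$. Also $(a*v)_1=v_1$ has norm $r$. Lemma~\ref{energy} gives $\|v_n\|\le Cr$ for all $n$. Let $z_j=J_\Lambda^jx_0$ for $j\geq 0$, and $z_j=x_0$ for $j<0$. Lemmas~\ref{known} and \ref{change} give $\|z_j-z_{j-1}\|\le Cr$.

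For $t\in\R$, define
\begin{align*}
X_1(t)&=x_{\lceil t/h\rceil},& D_1F(t)&=\sum_{j\ge0}a_jF(t-jh),\\
X_2(t)&=z_{\lceil t/\Lambda\rceil},& D_2F(t)&=\frac{F(t)-F(t-\Lambda)}\Lambda .
\end{align*}
Then
\begin{equation}\label{cont}
-D_\ell X_\ell(t)\in AX_\ell(t)\qquad(t>0,\ \ell=1,2).
\end{equation}
Fix $n\ge1$ and let $T=nh$. We must bound $E=\|X_1(T)-X_2(T)\|$.

Freeze both curves at time $T$ by setting $Y_\ell(t)=X_\ell(\min\{t,T\})$. Then $Y_\ell$ and $D_\ell Y_\ell$ vanish for $t\le0$, and they agree with $X_\ell$ and $D_\ell X_\ell$ for $t\le T$. The bounds on the steps give
\begin{equation}\label{lip}
\|Y_\ell(t)-Y_\ell(s)\|\le Cr\,(1+|t-s|).
\end{equation}
Since $\sum a_j=0$, we have $D_1Y_1(t)=\sum_ja_j(Y_1(t-jh)-Y_1(t))$. The $j$th term vanishes for $t\geq T+jh$, and its integral over $\R$ is $-a_jjh\,X_1(T)$. Now use \eqref{lip}, the geometric decay of $a_j$, and $-h\sum ja_j=h\sigma_1=1$. The same reasoning applies to $D_2$, and we obtain
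\begin{equation}\label{DY}
\sup_t\|D_\ell Y_\ell(t)\|\le Cr,\qquad \int_T^\infty\|D_\ell Y_\ell\|\,dt\le Cr,\qquad \int_\R D_\ell Y_\ell\,dt=X_\ell(T).
\end{equation}

\smallskip\noindent
\emph{Step 2: a nonnegative quadratic form.}
The Fourier multipliers of $D_1$ and $D_2$ are
\[
\phi_1(\omega)=a(e^{-ih\omega}),\qquad \phi_2(\omega)=(1-e^{-i\Lambda\omega})/\Lambda .
\]
Both have nonnegative real part. By \eqref{taylor} and \eqref{dict}, both equal $i\omega+\frac12\Lambda\omega^2+O(\omega^3)$. As $\Lambda>0$, there are $K,\omega_0>0$ such that
\[
|\phi_1-\phi_2|^2\le K\omega^2\cdot4\re\phi_1\re\phi_2\qquad(|\omega|\le\omega_0).
\]
Take $\rho$ from Lemma~\ref{kernel}. The identity $|\phi_1+\overline{\phi_2}|^2=4\re\phi_1\re\phi_2+|\phi_1-\phi_2|^2$ shows that
\begin{equation}\label{disc}
\widehat\rho^{\,2}\,|\phi_1+\overline{\phi_2}|^2\le4\re\phi_1\re\phi_2\qquad\text{on }\R .
\end{equation}
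For pairs $F=(F_1,F_2)$ and $G=(G_1,G_2)$ of bounded step functions with $D_\ell F_\ell$ integrable, define the absolutely convergent integral
\[
\B(F,G)=\iint_{\R^2}\rho(t-s)\,\big\langle D_1F_1(t)-D_2F_2(s),\,G_1(t)-G_2(s)\big\rangle\,dt\,ds .
\]
If $F$ has compact support, Plancherel's theorem gives
\[
\B(F,F)=\frac1{2\pi}\int_\R\Big(\re\phi_1\|\widehat F_1\|^2+\re\phi_2\|\widehat F_2\|^2-\widehat\rho\,\re\big[(\phi_1+\overline{\phi_2})\langle\widehat F_1,\widehat F_2\rangle\big]\Big)d\omega .
\]
The integrand is nonnegative by \eqref{disc}. Hence $\B(F,F)\ge0$ for such $F$.

\smallskip\noindent
\emph{Step 3: a lower bound for $\B(Y,Y)$.}
Let $Y=(Y_1,Y_2)$ and $Y^b=Y(\cdot-b)$. The difference $Y-Y^b$ has compact support. By Step~2 and translation invariance,
\[
0\le\B(Y-Y^b,Y-Y^b)=2\B(Y,Y)-\B(Y,Y^b)-\B(Y,Y^{-b}).
\]
As $b\to\infty$, we have $Y_\ell^b\to0$ and $Y_\ell^{-b}\to X_\ell(T)$ pointwise and boundedly. Dominated convergence and the last identity in \eqref{DY} give $\B(Y,Y^b)\to0$ and $\B(Y,Y^{-b})\to E^2$. Thus
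\begin{equation}\label{low}
E^2\le2\B(Y,Y).
\end{equation}

\smallskip\noindent
\emph{Step 4: an upper bound for $\B(Y,Y)$.}
On $(0,T]^2$ the integrand of $\B(Y,Y)$ is nonpositive, by \eqref{cont} and monotonicity. It vanishes if $t,s\le0$. The rest of the plane is covered by three regions, on which we bound the integral of its absolute value using \eqref{lip} and \eqref{DY}.
\begin{itemize}
\item If $\min\{t,s\}\le0<\max\{t,s\}$, then $\|Y_1(t)-Y_2(s)\|\le Cr(1+|t-s|)$. For fixed $u=t-s$, the variable $s$ ranges over an interval of length $|u|$. The contribution is at most $Cr^2\int|u|(1+|u|)\rho(u)\,du\le Cr^2$.
\item If $\min\{t,s\}\le T<\max\{t,s\}$, then $\|Y_1(t)-Y_2(s)\|\le E+Cr(1+|t-s|)$. In the same way, the contribution is at most $Cr(E+r)$.
\item If $t,s>T$, then $\|Y_1(t)-Y_2(s)\|=E$, and the contribution is at most $CrE$.
\end{itemize}
With \eqref{low}, this gives $E^2\le Cr(E+r)$. Hence $E\le Cr$, which is \eqref{track}.

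\smallskip\noindent
\emph{Step 5: necessity.}
Suppose that \eqref{track} holds for some $\Lambda,\tau>0$. Take $H=\mathbb C$, $Ax=\mu x$ with $\re\mu\ge0$, and $x_0=1$. Then $\{x_n\}$ is bounded, so $G(w)=\sum_{n\ge0}x_nw^n$ converges for $|w|<1$. From \eqref{incl},
\begin{equation}\label{gen}
(a(w)+\mu)\,G(w)=q(w)+\mu .
\end{equation}
If $\re a(w)<0$ for some $|w|<1$, then $\mu=-a(w)$ gives $q(w)=a(w)\ne0$. This forces $w=0$, contrary to $a(0)=1$. Hence $\re a\ge0$ on the disc, so $p\ge0$ and $\sigma_1>0$.

Next let $\mu=is$ with $s\downarrow0$. By \eqref{track}, $x_n=(1+i\Lambda s)^{-\tau n}+O(s)$ uniformly in $n$, where principal powers are used. At $w=\exp(-s^2+i\tau\Lambda s)$ this yields
\[
s^2G(w)=\frac{s^2}{1-w(1+i\Lambda s)^{-\tau}}+O(s)\longrightarrow\frac1{1+\tau\Lambda^2/2}.
\]
By \eqref{gen}, $s^{-2}(a(w)+is)\to\sigma_1(1+\tau\Lambda^2/2)$. On the other hand, \eqref{taylor} gives
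\[
a(w)+is=is\,(1-\sigma_1\tau\Lambda)+s^2\big(\sigma_1+\tfrac12\sigma_2\tau^2\Lambda^2\big)+O(s^3).
\]
Therefore $\sigma_1\tau\Lambda=1$ and $\sigma_2\tau=\sigma_1$. This proves $p(0)=\sigma_2>0$ and \eqref{dict}.
\end{proof}

When $\Lambda=\lambda$ and $\tau>1$, the inertial method runs through the orbit of the original PPA faster than the PPA does. We now find when this happens.

\begin{thm}\label{speeds}
\begin{itemize}
\item[(a)] Let $\tau>1$ and $s=1-1/\tau$. Two-step inertia tracks $J_\lambda$ at speed $\tau$ if and only if
\begin{equation}\label{parab}
\theta=\frac{s(s+3)}2,\qquad\delta=-\frac{s(s+1)}2,\qquad\tau\le1+\frac1{\sqrt3}.
\end{equation}
In particular $\theta>0>\delta$, so one-step inertia never does this. If the inequality in \eqref{parab} is strict, then $p>0$.
\item[(b)] If $k$-step inertia tracks $J_\lambda$ at speed $\tau$, then $\tau<2-\frac1{k+2}$. For every even $k\geq2$, some $k$-step method with $p>0$ tracks $J_\lambda$ at a speed $\tau>2-\frac3{k+1}$.
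\item[(c)] Some choice of $(\theta_j)$ tracks $J_\Lambda$ at speed $\tau$ if and only if $c:=\tau\Lambda/\lambda<2$. One such choice is the rule
\begin{equation}\label{corr}
y_n=x_n+\beta(x_n-x_{n-1})+(c-1)(1-\beta)(x_n-y_{n-1})-\beta(x_{n-1}-y_{n-2}),
\end{equation}
where $\beta\in(-1,1)$ is defined by $(2-c)\frac{1+\beta}{1-\beta}=\frac\Lambda\lambda$.
\end{itemize}
\end{thm}

\begin{proof}
For $\Lambda=\lambda$, \eqref{dict} reads $\sigma_1=1/\tau$ and $\sigma_2=1/\tau^2$.

(a) These equations are $\theta+\delta=s$ and $1-3\theta-5\delta=(1-s)^2$, which give the formulas in \eqref{parab}. Then
\[
p(\omega)=1-s(s+2)-2s\cos\omega+2s(s+1)\cos^2\omega .
\]
The minimum is attained at $\cos\omega=1/(2s+2)$ and equals $(s+2)(1-2s-2s^2)/(2s+2)$. It is nonnegative exactly when $s\le(\sqrt3-1)/2$, that is, $\tau\le1+1/\sqrt3$. It is positive when the inequality is strict.

(b) The nonnegative trigonometric polynomial $(1+\cos\omega)p$ has degree at most $k+1$, mean $2/\tau-1$ and value $2/\tau^2$ at $0$. By the Fej\'er--Riesz theorem and Cauchy--Schwarz, this value is at most $k+2$ times the mean. Hence $\tau(2-\tau)\ge2/(k+2)$, which gives the upper bound.

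For the construction, let $f=1+2\sum_{j=1}^kf_j\cos j\omega$ be positive. The triangular form of the definition of $p$, together with \eqref{pid}, shows that $f/(1-f_1)$ is the function $p$ of a unique $k$-step method. By \eqref{dict}, this method has
\[
\Lambda/\lambda=f(0)(1-f_1),\qquad \tau\Lambda/\lambda=1-f_1 .
\]
Let $\Phi(\omega)=\sum_{|j|\le k}(1-\frac{|j|}{k+1})e^{ij\omega}$ be the Fej\'er kernel, and take $f(\omega)=t\Phi(\omega)+(1-t)\Phi(\omega+\pi)$. For even $k$ the two kernels have no common zero, so $f>0$ when $0<t<1$. Moreover
\[
f(0)=t(k+1)+\frac{1-t}{k+1},\qquad 1-f_1=1+(1-2t)\frac k{k+1}.
\]
The product is less than $1$ at $t=0$ and greater than $1$ at $t=1/(k+1)$. It equals $1$ at some intermediate $t$, and there $\tau=1-f_1>1+\frac{k(k-1)}{(k+1)^2}>2-\frac3{k+1}$.

(c) Necessity follows from $c=1/\sigma_1$ and $\sigma_1>1/2$. Conversely, for $0<c<2$ define $a$ by
\[
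\frac1{a(w)}=\frac c2\,\frac{1+w}{1-w}+\frac{2-c}2\,\frac{1+\beta w}{1-\beta w}=\frac{b(w)}{(1-w)(1-\beta w)},
\]
where $b(w)=1+(c-1)(1-\beta)w-\beta w^2$. The middle expression has positive real part for $|w|\le1$, $w\ne1$, and $b(1)=c(1-\beta)\neq0$. So $b$ has no zero in the closed disc. Thus $q=(1-\beta w)/b$ has $q(0)=1$ and geometrically decaying coefficients, and $p\ge0$.

Comparing $1/a(e^{-\zeta})=c/\zeta+\Lambda/(2\lambda)+O(\zeta)$ with \eqref{taylor} gives $\sigma_1=1/c$ and $\sigma_2/\sigma_1^2=\Lambda/\lambda$. Hence \eqref{P} and \eqref{dict} hold. Finally, $x_n-y_{n-1}=(q*v)_n$ for all $n\in\mathbb Z$, and convolving this identity with $b$ gives \eqref{corr}.
\end{proof}

\begin{rem}\label{warm}
(a) The value $s=1/3$ in \eqref{parab} proves \eqref{headline}. For every $s$, the resulting $y_n$ is the value at time $n+s$ of the parabola through $x_{n-2},x_{n-1},x_n$.

(b) If $\Sol\ne\emptyset$, the error can be made as small as desired. Start any method that tracks $J_\lambda$ at speed $\tau$ from the point $J_\lambda^mu$. By Lemma~\ref{known},
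\begin{equation}\label{burn}
\sup_{n\ge0}\big\|x_n-J_\lambda^{m+\lceil\tau n\rceil}u\big\|\le\frac{C\dist(u,\Sol)}{\sqrt{m+1}}.
\end{equation}
So $N/\tau+O(\varepsilon^{-2})$ evaluations give $J_\lambda^Nu$ within $\varepsilon\dist(u,\Sol)$, for all $N$ and $0<\varepsilon\le1$.
\end{rem}

The comparison can also be restarted from any iterate. As a result, rates that the PPA has on a particular operator pass to the inertial method, whatever their cause.

\begin{thm}\label{rates}
Consider $k$-step inertia with $p>0$, and let $\Lambda,\tau$ be given by \eqref{dict}. Suppose $\Sol\ne\emptyset$. Then $\{x_n\}$ converges weakly to a point of $\Sol$. Let $\Omega$ be any set containing $x_n$ for all large $n$, and let $M,\alpha,\gamma>0$. Each hypothesis below is required for all $x\in\Omega$ and $j\ge1$.
\begin{itemize}
\item[(a)] If $\dist(J_\Lambda^jx,\Sol)\le Mj^{-\alpha}$, then $\dist(x_n,\Sol)\le(M+o(1))(\tau n)^{-\alpha}$.
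\item[(b)] If $\Lambda^{-1}\|J_\Lambda^jx-J_\Lambda^{j-1}x\|\le Mj^{-\alpha}$, then $\|x_n-y_{n-1}\|=O(n^{-\alpha})$ and
\[
\lambda^{-1}\min_{1\le j\le n}\|x_j-y_{j-1}\|\le(M+o(1))(\tau n)^{-\alpha}.
\]
\item[(c)] For each $\varepsilon\in(0,1)$ there is $\gamma_0>0$, depending only on $\varepsilon$, $M$ and $(\theta_j)$, with the following property. If $\gamma\le\gamma_0$ and $\dist(J_\Lambda^jx,\Sol)\le Me^{-\gamma j}\dist(x,\Sol)$, then $\dist(x_n,\Sol)=O(e^{-(1-\varepsilon)\gamma\tau n})$.
\end{itemize}
\end{thm}

\begin{proof}
For $m\ge1$ put $d_m=\dist(x_m,\Sol)$, $r_m=\max_{0\le j\le k}\|v_{m-j}\|$ and $\Delta_m=d_m+r_m$. By \eqref{incl},
\begin{equation}\label{res}
\|x_m-J_\lambda x_m\|\le\|x_m-y_{m-1}\|\le Cr_m .
\end{equation}
Let $\{x'_n\}$ be generated by Algorithm~\ref{alg} from $x_0'=x_m$, and let $x^*$ be the point of $\Sol$ nearest to $x_m$. By monotonicity, each of the sequences
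\[
e_n=x_{m+n}-x'_n,\qquad e_n=v_{m+n},\qquad e_n=x_{m+n}-x^*
\]
satisfies $\langle(a*e)_n,e_n\rangle\le0$ for $n\ge1$. Replacing $e_n$ by $0$ for $n\le0$ changes $(a*e)_n$ only for $n\le k+1$. So Lemma~\ref{energy} applies to the truncated sequence, with $\sum\varepsilon_n\le C\max_{-k\le n\le0}\|e_n\|$.

The first choice, with Theorem~\ref{main} and \eqref{res}, gives
\begin{equation}\label{R1}
\big\|x_{m+n}-J_\Lambda^{\lceil\tau n\rceil}x_m\big\|\le Cr_m\qquad(n\ge0).
\end{equation}
The second gives
\begin{equation}\label{R2}
r_{m+n}\le Cr_m\quad(n\geq0),\qquad\sum_{j>m}\|v_j-v_{j-1}\|^2\le Cr_m^2 .
\end{equation}
The third shows that $\|x_{m+n}-x^*\|\le C\Delta_m$ and $\sum_{j\ge m}r_j^2\le C\Delta_m^2$. Combining this with \eqref{R2}, we get
\begin{equation}\label{R3}
\Delta_{m+n}\le C\Delta_m,\qquad r_{m+n}\le C\Delta_m/\sqrt n\qquad(n\ge1).
\end{equation}

In particular, $\{x_n\}$ is bounded and $r_m\to0$. By \eqref{R1}, all its weak cluster points lie within $Cr_m$ of the weak limit of $\{J_\Lambda^jx_m\}_j$, which belongs to $\Sol$. Letting $m\to\infty$ proves weak convergence to a point of $\Sol$.

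In (a) and (b), fix $\varepsilon\in(0,1/4)$, let $n$ be large and put $m=\lceil\varepsilon n\rceil$. Implied constants may depend on everything except $n$.

(a) By \eqref{R1},
\begin{equation}\label{boot}
d_n\le M(\tau(n-m))^{-\alpha}+Cr_m .
\end{equation}
Suppose $\Delta_n=O(n^{-b})$, which is true for $b=0$. Then \eqref{R3} gives $r_n=O(n^{-b-1/2})$, and \eqref{boot} gives $\Delta_n=O(n^{-\min\{\alpha,b+1/2\}})$. After finitely many rounds, $r_n=O(n^{-\alpha-1/2})$. Now \eqref{boot} yields $\limsup(\tau n)^\alpha d_n\le M(1-\varepsilon)^{-\alpha}$. Let $\varepsilon\to0$.

(b) Let $L=\lceil n^{1/4}\rceil$. By \eqref{R2} and the pigeonhole principle, there is an integer $l\in[(1-\varepsilon)n,n-L]$ with
\[
\sum_{j=l+1}^{l+L}\|v_j-v_{j-1}\|^2=O(Lr_m^2/n).
\]
By Cauchy--Schwarz, $v_{l+1},\dots,v_{l+L}$ differ from their mean $(x_{l+L}-x_l)/L$ by $O(Lr_m/\sqrt n)$. By \eqref{R1}, this mean differs by $O(r_m/L)$ from
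\[
\bar v=\frac1L\Big(J_\Lambda^{\lceil\tau(l+L-m)\rceil}x_m-J_\Lambda^{\lceil\tau(l-m)\rceil}x_m\Big).
\]
Using the hypothesis to bound $\bar v$, we obtain
\[
v_j=\bar v+O(n^{-1/4}r_m)\quad(l<j\le l+L),\qquad\|\bar v\|\le\tau\Lambda(M+o(1))\big((1-2\varepsilon)\tau n\big)^{-\alpha}.
\]
Thus $r_n\le Cr_{l+L}=O(n^{-\alpha}+n^{-1/4}r_{\lceil\varepsilon n\rceil})$. Iterating as in (a) gives $r_n=O(n^{-\alpha})$, and the first claim follows from \eqref{res}. By \eqref{incl}, $x_{l+L}-y_{l+L-1}=\sigma_1\bar v+o(n^{-\alpha})$. Since $\sigma_1\tau\Lambda=\lambda$, letting $\varepsilon\to0$ proves the second claim.

(c) Let $\gamma<1$, $L=\lceil1/\gamma\rceil$ and $L'=\lceil\log(1/\gamma)/(2\gamma\tau)\rceil$. For all large $m$, \eqref{R1}--\eqref{R3} give
\[
\Delta_{m+L+L'}\le Me^{-\gamma\tau L'}d_{m+L}+Cr_{m+L}\le C(M+1)\sqrt\gamma\,\Delta_m .
\]
Since $\gamma\tau(L+L')\le\frac12\log(1/\gamma)+3\tau$, the factor $C(M+1)\sqrt\gamma$ is at most $e^{-(1-\varepsilon)\gamma\tau(L+L')}$ when $\gamma$ is small enough. Iterating this inequality finishes the proof.
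\end{proof}

\subsection{Optimality}
Consider all deterministic algorithms in $H=\ell^2$ that know $x_0=0$ and $N$, evaluate $J=J_\lambda$ at no more than $Q$ adaptively chosen points, and return an estimate of $J^Nx_0$. There is no span condition and no limit on memory. Let $\mathcal E(N,Q)$ be the infimum, over these algorithms, of the worst error among maximal monotone operators with $\|x_0-Jx_0\|\le1$. The lower bounds below use the resisting oracle technique of \cite{NY}. The first hard instance is a shift of the kind used in \cite{PR}.

\begin{thm}\label{lower}
Let $0\le Q<N$, and let $\xi$ be a binomial random variable with parameters $N$ and $1/2$. Then
\begin{equation}\label{lb}
\mathcal E(N,Q)^2\ge4\sum_{j>Q}\mathbb P(\xi\ge j)^2\qquad\text{and}\qquad\mathcal E(N,Q)^2\ge\frac1{64}\Big(1-\frac QN\Big).
\end{equation}
Consequently, for fixed $\kappa\in(0,1)$ and $N\to\infty$,
\[
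\mathcal E(N,\lfloor\kappa N\rfloor)\quad\text{is}\quad
\begin{cases}
\Theta(1)&\text{if }\kappa>1/2,\\
\Omega(N^{1/4})&\text{if }\kappa=1/2,\\
\Omega(N^{1/2})&\text{if }\kappa<1/2.
\end{cases}
\]
\end{thm}

\begin{proof}
Take $\lambda=1$. We may assume that exactly $Q$ queries are made.

\smallskip\noindent
\emph{First bound.}
For orthonormal $e_1,\dots,e_N$, put
\[
Ux=\sum_{j<N}\langle x,e_j\rangle e_{j+1},\qquad Jx=e_1+\tfrac12(x+Ux).
\]
This map is firmly nonexpansive, $\|J0\|=1$, and its unique fixed point is $x^*=2\sum_je_j$. Hence
\[
J^N0=x^*-2^{-N}(I+U)^Nx^*=2\sum_{j=1}^N\mathbb P(\xi\ge j)\,e_j .
\]
When the $i$th query $u_i$ is made, choose $e_i$ orthogonal to $u_1,\dots,u_i$ and $e_1,\dots,e_{i-1}$. Choose $e_{Q+1},\dots,e_N$ at the end, orthogonal to the previous vectors, all queries and the output. Since $u_i\perp e_j$ for $j\ge i$, the answer $Ju_i$ involves only $u_i$ and $e_1,\dots,e_i$, so the construction is consistent. The components of the error along $e_{Q+1},\dots,e_N$ give the first bound.

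\smallskip\noindent
\emph{Second bound.}
Identify $H$ with $\R\times\ell^2$. Let $\varepsilon=1/(2N)$, $b=1/(8\sqrt N)$ and $t_n=(1-(1+\varepsilon)^{-n})/\varepsilon$. For $1\le n\le N$,
\begin{equation}\label{gaps}
t_n-t_{n-1}=1-\varepsilon t_n=(1+\varepsilon)^{-n}>\tfrac12 .
\end{equation}
For orthonormal $e_1,\dots,e_N\in\ell^2$, define
\begin{align*}
\psi_n(t,x)&=b^2-\tfrac\varepsilon2(t-t_n)^2-b\langle x,e_n\rangle,\\
f(t,x)&=\tfrac\varepsilon2t^2-t+\max\{0,\psi_1(t,x),\dots,\psi_N(t,x)\}.
\end{align*}
The function $f$ is the maximum of a convex quadratic and $N$ affine functions. Take $A=\partial f$. Since $b^2=\varepsilon/32$,
\begin{equation}\label{inactive}
\langle x,e_n\rangle\ge0\ \text{ and }\ |t-t_n|>\tfrac14\quad\Longrightarrow\quad\psi_n(t,x)<0 .
\end{equation}
At $z_n=(t_n,\,b(e_1+\dots+e_n))$ we have $\psi_n=0$ and $\psi_j<0$ for $j\ne n$. So the $n$th affine piece is active there. Its gradient is $(\varepsilon t_n-1,-be_n)=z_{n-1}-z_n$. It follows that $z_n=J^n0$. Also $\|z_1\|^2=(1+\varepsilon)^{-2}+\varepsilon/32\le1$.

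The adversary fixes the vectors $e_n$ gradually. It promises that the unfixed vectors will be orthogonal to the fixed ones and to the $\ell^2$ components of all queries so far. Given a query $(t,x)$, it makes a provisional choice obeying this promise and answers $(t',x')=J(t,x)$. By the formula for the subdifferential of a maximum,
\[
x'=x+b\sum_n\nu_ne_n,\qquad\nu_n\ge0,\qquad\nu_n=0\ \text{ if }\psi_n(t',x')<0 .
\]
For an unfixed index $n$, we have $\langle x',e_n\rangle=b\nu_n\ge0$. By \eqref{gaps}, at most one index satisfies $|t'-t_n|\le1/4$. The adversary fixes the corresponding vector, if there is one.

By \eqref{inactive}, $\nu_n=0$ for all indices that remain unfixed. Thus $x'$ lies in the span of $x$ and the fixed vectors. For any later choice obeying the promise, the remaining indices have $\langle x',e_n\rangle=0$, so their pieces stay inactive at $(t',x')$. Hence $\partial f(t',x')$ does not change, and the answer remains correct.

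After $Q$ queries, at least $N-Q$ vectors are unfixed. Choose them orthogonal to the output as well. The squared error is then at least $b^2(N-Q)$, which is the second bound.

\smallskip\noindent
\emph{Consequences.}
For $\kappa>1/2$, run \eqref{corr} with $\Lambda=\lambda$ and $\tau=1/\kappa$ for $n=\lfloor\kappa N\rfloor$ steps. Since $N-2\le\lceil\tau n\rceil\le N$, the error is at most $C+2$. The second bound in \eqref{lb} gives the matching lower bound.

For $j\le N/2$ we have $\mathbb P(\xi\ge j)\ge1/2$, so the first bound is at least $\lfloor N/2\rfloor-Q$. This settles $\kappa<1/2$. Finally, by the central limit theorem, $\mathbb P(\xi\ge j)$ is bounded away from zero for $j\le N/2+\sqrt N$ and large $N$. This settles $\kappa=1/2$.
\end{proof}

\begin{rem}
The same threshold appears if errors are measured relative to $\dist(x_0,\Sol)$. Let $Q_\varepsilon(N)$ be the least number of evaluations that guarantees an error of at most $\varepsilon\dist(x_0,\Sol)$ whenever $\Sol\neq\emptyset$. The first instance above has $\dist(x_0,\Sol)=2\sqrt N$. Together with \eqref{burn} and Theorem~\ref{speeds}(c), this gives
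\[
\tfrac12-4\varepsilon^2\le\liminf_{N\to\infty}\frac{Q_\varepsilon(N)}N\le\limsup_{N\to\infty}\frac{Q_\varepsilon(N)}N\le\tfrac12 .
\]
\end{rem}

\section{Applications}\label{sec:appl}
By Lemma~\ref{known} and \eqref{headline}, for every firmly nonexpansive $G:H\to H$ the iteration
\begin{equation}\label{Giter}
x_{n+1}=G\Big(\frac{14x_n-7x_{n-1}+2x_{n-2}}9\Big),\qquad x_{-2}=x_{-1}=x_0,
\end{equation}
satisfies $\|x_n-G^{\lceil3n/2\rceil}x_0\|\le C\|x_0-Gx_0\|$. No fixed point is needed, so infeasible problems are covered. If $G$ has a fixed point, Theorem~\ref{rates} applies with $\tau=3/2$.

\subsection{Saddle-Point Problems and the Primal--Dual Hybrid Gradient Method}
The proximal method of multipliers iterates the resolvent of the saddle operator of a Lagrangian \cite{RockALM}, so \eqref{Giter} applies to it directly. Next consider $\min_u\max_v\{f(u)+\langle Ku,v\rangle-g(v)\}$, with $f,g$ proper, closed and convex, and $K$ bounded and linear. The primal--dual hybrid gradient map $G(u,v)=(u^+,v^+)$ is
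\[
u^+=\operatorname{prox}_{\gamma_1f}(u-\gamma_1K^*v),\qquad v^+=\operatorname{prox}_{\gamma_2g}\big(v+\gamma_2K(2u^+-u)\big).
\]
If $\gamma_1\gamma_2\|K\|^2<1$, it is firmly nonexpansive for the squared norm $\|u\|^2/\gamma_1-2\langle Ku,v\rangle+\|v\|^2/\gamma_2$; see \cite{HY}. Our estimates hold in that norm, with the same absolute constant.

\subsection{Douglas--Rachford Splitting and ADMM}
Let $J^A$ and $J^B$ be resolvents of two maximal monotone operators. The Douglas--Rachford map $G=J^A(2J^B-I)+I-J^B$ is firmly nonexpansive \cite{EB}. Since $J^B$ is nonexpansive, the solution estimates obtained from \eqref{Giter} satisfy
\[
\big\|J^Bx_n-J^BG^{\lceil3n/2\rceil}x_0\big\|\le C\|x_0-Gx_0\| .
\]
When the splitting is applied to the dual of a two-block convex program, the points $J^BG^jx_0$ are the multipliers of ADMM, under the usual assumptions \cite{EB}.

\subsection{Averaged Operators}
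The next result covers forward--backward splitting and cyclic projections, among other methods.

\begin{cor}
Let $T$ be $\alpha$-averaged and $1<\nu<1/\alpha$. Run \eqref{corr} with $J_\lambda=I+(T-I)/(2\alpha)$, $c=2\alpha\nu$ and $\beta=\alpha(\nu-1)/(2-\alpha-\alpha\nu)$. Each iteration evaluates $T$ once, and
\[
\sup_{n\ge0}\big\|x_n-T^{\lceil\nu n\rceil}x_0\big\|\le C(\alpha,\nu)\,\|x_0-Tx_0\| .
\]
\end{cor}

\begin{proof}
The map $J_\lambda$ is firmly nonexpansive. Put $\Lambda=(2-2\alpha)\lambda$. By Theorem~\ref{speeds}(c), the stated method tracks $J_\Lambda$ at speed $\alpha\nu/(1-\alpha)$.

Rule \eqref{corr} with $c=2\alpha$ and $\beta=0$ tracks the same $J_\Lambda$ at speed $\alpha/(1-\alpha)$. Its iterates satisfy $y'_j=T^jx_0$, and $\|y'_j-x'_j\|\le C\|x_0-Tx_0\|$ by Step~1 of the proof of Theorem~\ref{main}. Take $j=\lceil\nu n\rceil$. The two powers of $J_\Lambda$ then differ by a bounded number of steps, each of length at most $C\|x_0-Tx_0\|$.
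\end{proof}

\section{Numerical Illustrations}\label{sec:num}
The numbers in this section are evaluations of our formulas, not results of computer experiments. Take $\lambda=1$ and $Ax=\mu x$ on $\mathbb C$. Real $\mu>0$ gives straight trajectories, and $\mu=\pm i\tan\varphi$ gives Example~\ref{lines}.

For two-step inertia with $p>0$, the polynomial $q$ has no zero in the closed unit disc. For small $\mu$, \eqref{gen} and \eqref{taylor} then show that the dominant mode of $x_n$ is $e^{n\zeta}$, where
\[
\zeta=-\frac\mu{\sigma_1}+\frac{\sigma_2}{2\sigma_1^3}\,\mu^2+O(\mu^3).
\]
As $\mu\to0$, the decay exponent of the PPA is therefore multiplied by $1/\sigma_1=\tau\Lambda$ on lines and by $\sigma_2/\sigma_1^3=\tau\Lambda^2$ on spirals.

\begin{table}[H]
\centering
\caption{The PPA tracked by \eqref{two} for $\lambda=1$, and the limiting gains.}
\begin{tabular}{lcccc}
\toprule
$(\theta,\delta)$ & $\Lambda$ & $\tau$ & Gain on lines & Gain on spirals\\
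\midrule
$(0.1,\,0)$ & $0.864$ & $1.286$ & $1.111$ & $0.960$\\
$(0.3,\,0)$ & $0.204$ & $7$ & $1.429$ & $0.292$\\
$(0.1,\,-0.001)$, used in \cite{IS} & $0.868$ & $1.278$ & $1.110$ & $0.964$\\
$(0.1,\,-0.14412)$, used in \cite{IS} & $1.303$ & $0.735$ & $0.958$ & $1.248$\\
$(5/9,\,-2/9)$ & $1$ & $1.5$ & $1.5$ & $1.5$\\
\bottomrule
\end{tabular}
\end{table}

\noindent
Each of the first four choices gains on one type of trajectory and loses on the other. One-step inertia advances the clock but lowers the proximal parameter, which accounts for the behavior found in \cite{PL}. In the last row, the negative second coefficient restores the proximal parameter, and only the faster clock remains.

\section{Conclusion}\label{sec:concl}
Under condition \eqref{P}, constant inertia changes two things in the proximal point algorithm: its parameter and its clock. All other effects are bounded by a multiple of the first step, for all times and all maximal monotone operators. Two inertial terms are the fewest that can speed up the clock while keeping the parameter. Longer memory approaches the factor $2$, which no deterministic algorithm attains.

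We have not computed the best constant in \eqref{track}, or its growth as the speed approaches $2$. We also leave open the corresponding classification for coefficients that vary with $n$.

\end{document}
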